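# On the Global Convergence of the BFGS Method When Relative Gradient Errors Are Measured in Its Own Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Carter [2] proved that trust region methods tolerate a fixed relative error in the gradient, measured in the norm defined by the scaling matrices, provided that these matrices, their inverses and the model Hessians are bounded. We ask what happens when the scaling is built by the BFGS formula from the inexact gradients themselves. The errors then alter the norm in which later errors are judged, and arbitrarily small relative errors can make the matrices degenerate exponentially fast. We nevertheless prove global convergence for strongly convex $C^2$ functions with exact function values. With a Goldstein line search and one additional test on the slope, every error level $\zeta$ below an explicit threshold gives an asymptotic R-linear factor of at most $50\zeta$. The threshold does not depend on the function, the dimension or the initial matrix. With exact line searches and errors orthogonal to the two adjacent steps, every $\zeta<1/2$ gives a factor of at most $2\zeta$, while every $\zeta>1/\sqrt2$ permits failure. In that setting a damped update converges for any given $\zeta<1$.

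**Key words.** Unconstrained optimization, BFGS method, inexact gradients, adaptive scaling, global convergence.

## 1. Introduction

**1.1. Scaling matrices generated from inexact gradients.** Consider the problem of minimizing $f:\mathbb R^n\to\mathbb R$ when values of $f$ are exact but $\nabla f(x_k)$ is replaced by an approximation $g_k=\nabla f(x_k)+e_k$. For a trust region method with scaling matrices $D_k$, Carter [2] proposed the test

$$\|e_k\|_{H_k}\le\zeta\,\|g_k\|_{H_k},\qquad H_k=(D_k^TD_k)^{-1},\tag{1.1}$$

where $\|v\|_H=(v^THv)^{1/2}$ and $\zeta<1$ is fixed. The choice of norm matters. A Euclidean error bound does not even make $-H_kg_k$ a descent direction [2, §4.3.2].

In [2] the matrices $H_k$ are given and are assumed bounded together with their inverses. That paper points out the lack of a theory for generating them, and it also asks which error assumptions permit fast local convergence. The standard source of a good scaling is the BFGS formula

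$$H_{k+1}=\Big(I-\frac{s_ky_k^T}{y_k^Ts_k}\Big)H_k\Big(I-\frac{y_ks_k^T}{y_k^Ts_k}\Big)+\frac{s_ks_k^T}{y_k^Ts_k},\tag{1.2}$$

with $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. Combining (1.1) with (1.2) is circular, since each gradient is judged in a norm that the errors have helped to construct. Our question is whether (1.1) still protects the method.

For exact gradients, global convergence of BFGS on convex functions is due to Powell [7]. Byrd and Nocedal [1] introduced the trace and determinant potential used in most later work. Explicit global rates were obtained by Rodomanov [9] and by Jin, Jiang and Mokhtari [6].

For inexact gradients, Dennis and Walker [5] and Ypma [12] give local results that require a good initial point and matrix. Choi and Kelley [4] require the noise to decay. The closest global results known to us are those of Xie, Byrd and Nocedal [11] and of Shi, Xie, Byrd and Nocedal [10]. They treat bounded absolute errors, lengthen the differencing interval so that $\|y_k\|^2/y_k^Ts_k$ stays bounded, and prove convergence to a neighborhood of the solution. Experiments with large relative errors are reported in [3].

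These theories do not cover (1.1)–(1.2). We show that, for every $\zeta>0$, the norms $\|H_k^{-1}\|$ can grow geometrically and $\|y_k\|^2/y_k^Ts_k$ can be unbounded. Even so, for strongly convex $f\in C^2$ with minimizer $x^*$, and under the rules and bounds on $\zeta$ stated next, the factor

$$\mathcal R=\limsup_{k\to\infty}\|x_k-x^*\|^{1/k}$$

is at most an absolute constant times $\zeta$. Neither the admissible error nor the asymptotic rate depends on the conditioning of $f$.

**1.2. Structure of the algorithm.** If the model Hessian and $D_k^TD_k$ both equal $H_k^{-1}$, the trust region step is $-\alpha H_kg_k$, where the radius determines $\alpha\in(0,1]$. We work directly with $\alpha$. Unlike [2], we allow $\alpha>1$, and we compare the actual reduction with the linear prediction:

$$\rho_k(\alpha)=\frac{f(x_k)-f(x_k-\alpha H_kg_k)}{\alpha\,g_k^TH_kg_k}.$$

**Algorithm (1).** Fix $\zeta\in[0,1)$, $\eta\in(0,1/4]$ and $\beta\in(0,1]$. Choose $x_0$, a positive definite $H_0$, and $g_0$ satisfying (1.1). For $k=0,1,\dots$, while $g_k\ne0$:

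(a) Set $s_k=-\alpha_kH_kg_k$ and $x_{k+1}=x_k+s_k$, using one of the following rules throughout.

- *Rule G (Goldstein).* Require $\eta\le\rho_k(\alpha_k)\le1-\eta$, and take $\alpha_k=1$ whenever this value qualifies.
- *Rule E (exact).* Let $\alpha_k$ minimize $f(x_k-\alpha H_kg_k)$.

(b) Obtain $g_{k+1}$, set $y_k=\beta g_{k+1}-g_k$, and define $H_{k+1}$ by (1.2). Any $g_{k+1}$ is acceptable for which (1.1) holds at index $k+1$ and

$$y_k^Ts_k>0,\qquad |e_{k+1}^Ts_k|\le\zeta\,y_k^Ts_k.\tag{1.3}$$

Under Rule E the true slope along $s_k$ is known to vanish, and we require $g_{k+1}^Ts_k=0$. This implies (1.3).

The value $\beta=1$ gives the unmodified BFGS update. We prove the following bounds.

| Case | Rule | Update | Errors | Result |
|---|---|---|---|---|
| I | G | $\beta=1$ | $\zeta\le\eta/50$ | $\mathcal R\le50\zeta$ |
| II | E | $\beta=1$ | $\zeta\le1/6$ | $\mathcal R\le5\zeta$ |
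| III | E | $0<\beta\le1$ | $\zeta<1-\beta/2$ and $e_k^TH_kg_k=0$ for all $k$ | $\mathcal R\le2\zeta/(2-\beta)$ |

For strongly convex $f$, Rule G can be carried out without recomputing $g_k$ if $\zeta<1-\eta$. Indeed, $\rho_k$ decreases continuously from a value of at least $1-\zeta$ to $-\infty$. Convexity then gives $(\nabla f(x_{k+1})-g_k)^Ts_k\ge-\eta g_k^Ts_k>0$. Thus, for $\beta=1$, the exact gradient passes (b). So does every sufficiently accurate approximation if $\zeta>0$ and $x_{k+1}\ne x^*$.

The orthogonality in Case III can be enforced with one directional derivative. Suppose that $\tilde g^Ts_k=0$ and $\|\tilde g-\nabla f(x_{k+1})\|_{H_k}\le\tilde\zeta\|\tilde g\|_{H_k}$, and put

$$g_{k+1}=\frac{\nabla f(x_{k+1})^TH_k\tilde g}{\tilde g^TH_k\tilde g}\,\tilde g .$$

This is an $H_k$-orthogonal projection of the true gradient, and the forms $H_k$ and $H_{k+1}$ agree on $s_k^\perp$. Hence $e_{k+1}^TH_{k+1}g_{k+1}=0$, and (1.1) holds with $\zeta=\tilde\zeta/(1-\tilde\zeta^2)^{1/2}$.

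**1.3. Synopsis.** Section 2 derives identities for a single update. Section 3 gives three examples that limit what can be proved. Section 4 establishes the bounds in the table, and Section 5 lists what remains open. One proof and one construction are deferred to the Appendix.

**1.4. Nomenclature and standard assumptions.** Throughout, $f$ satisfies the *standard assumptions*

$$f\in C^2(\mathbb R^n),\qquad \nabla^2f(x)\succeq\sigma I\ \text{ for all $x$ and some }\sigma>0 .$$

If $g_k=0$, then (1.1) gives $x_k=x^*$, so we consider only infinite runs. The iterates remain in a compact convex level set of $f$.

When one iteration is discussed, we omit the index $k$ and write $+$ for $k+1$. The norm $\|\cdot\|$ is Euclidean. We put

$$A=\int_0^1\nabla^2f(x+ts)\,dt,$$

and write $|w|=\|w\|_A$ for a vector $w$. Constants denoted by $C$ or hidden in $O(\cdot)$ may depend on the run, but not on the iteration index.

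## 2. One step of the update

**2.1. Introduction.** We split $H$ into a rank one part along the step and a singular remainder $G$. We recall this device from Powell's work with exact gradients and exact line searches [8]. Its use here is that the errors, whatever their direction, can increase $G$ only along the step. Define

$$\gamma=\|g\|_H,\quad \nu=(y^Ts)^{1/2},\quad z=-s/\nu,\quad \theta=-\frac{y^Ts}{g^Ts},\quad m=1-\theta,\quad \chi=(\theta/\alpha)^{1/2},$$

$$G=H-\frac{Hgg^TH}{\gamma^2},\qquad b=\frac{Gy}{\nu},\qquad \lambda=\frac{\|y\|_G}{\nu},\qquad \mu=(\lambda^2+m^2)^{1/2}.$$

Then $G\succeq0$ and $Gg=0$. Since $\nu^2=\theta\alpha\gamma^2$, we have

$$\gamma=\nu\chi/\theta,\quad Hg=\gamma\chi z,\quad H=G+\chi^2zz^T,\quad g^Tz=\nu/\theta,\quad y^Tz=-\nu.\tag{2.1}$$

**2.2. Algebraic identities.**

LEMMA 2.1. *We have $\beta\gamma_+=\nu\mu/\theta$, so that $\mu>0$. With $c=(b+m\theta z)/\mu$,*

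$$\chi_+z_+=c+\mu z,\tag{2.2}$$

$$G_+=G+\theta^2zz^T-cc^T,\tag{2.3}$$

$$\det H_+=\frac{\det H}{\chi^2},\qquad \frac{\gamma_+^2}{\det H_+}=\frac{\mu^2}{\beta^2}\,\frac{\gamma^2}{\det H}.\tag{2.4}$$

*Proof.* The first factor in (1.2) is $I+zy^T/\nu$, which annihilates $z$. Therefore

$$H_+=G+zb^T+bz^T+(1+\lambda^2)zz^T.\tag{2.5}$$

The vector $\hat g=\beta g_+=g+y$ satisfies $G\hat g=\nu b$, $b^T\hat g=\nu\lambda^2$ and $z^T\hat g=\nu m/\theta$. Hence

$$H_+\hat g=\frac\nu\theta\big(b+(\lambda^2+m)z\big),\qquad \hat g^TH_+\hat g=\frac{\nu^2\mu^2}{\theta^2}.\tag{2.6}$$

This gives the formula for $\gamma_+$. It also gives (2.2), because $\chi_+z_+=H_+g_+/\gamma_+$ and $\lambda^2+m=\mu^2+m\theta$. Next,

$$(c+\mu z)(c+\mu z)^T=cc^T+zb^T+bz^T+(2m\theta+\mu^2)zz^T .$$

Subtracting this from (2.5) yields (2.3), since $1-2m\theta-m^2=\theta^2$. Finally, the BFGS determinant formula gives $\det H_+/\det H=s^TH^{-1}s/y^Ts=\alpha/\theta$, and $\gamma_+/\gamma=\mu/(\beta\chi)$. This proves (2.4). □

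**2.3. The true curvature.** The function and the errors will enter through

$$p=|z|^2,\qquad \xi=(e_+-e)^Tb/\nu,\qquad \pi=\frac{\nabla f(x)^Ts}{g^Ts}=1-\frac{e^THg}{\gamma^2}.$$

By (1.1), $|\pi-1|\le\zeta$.

LEMMA 2.2. *Suppose that $\beta=1$ or that Rule E is used. Then*

$$p=1+\frac{e_+^Tz}{\nu}+\frac{\pi-1}{\theta},\qquad |p-1|\le\zeta+\frac\zeta\theta,\qquad z^TAb=\xi-\frac{\lambda^2}{\beta},\tag{2.7}$$

$$|c|^2-\theta^2p=\chi_+^2|z_+|^2-p+(2/\beta-p)\lambda^2-2\xi.\tag{2.8}$$

*If $\beta=1$, then*

$$|\xi|\le\zeta\lambda\Big(\frac{\chi+\mu}{\theta}+\lambda\Big).\tag{2.9}$$

*Under Rule E we have $\theta=1$, $\mu=\lambda$, $p=\pi$, and*

$$\big|\xi-(1-p_+)\lambda^2/\beta\big|\le q\lambda\chi,\qquad q=\big(\zeta^2-(1-p)^2\big)^{1/2}.\tag{2.10}$$

*Proof.* Since $As=\nabla f(x_+)-\nabla f(x)$,

$$\nu Az=g-g_++e_+-e.\tag{2.11}$$

Under either hypothesis $(g-g_+)^Tz=\nu$, and (1.3) says that $|e_+^Tz|\le\zeta\nu$. Taking the inner products of (2.11) with $z$ and with $b$ gives (2.7). By (2.2),

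$$\chi_+^2|z_+|^2=|c|^2+2z^TAb+(2m\theta+\mu^2)p,$$

and (2.8) follows.

The Cauchy–Schwarz inequality for $G$ gives $|e^Tb|\le\lambda\|e\|_G\le\zeta\lambda\nu\chi/\theta$. Let $\beta=1$. From (2.6) and $H_+y=-\nu z$ we obtain

$$b+\lambda^2z=H_+(\theta g_++my)/\nu,\qquad (\theta g_++my)^T(b+\lambda^2z)/\nu=\lambda^2 .$$

Thus $b+\lambda^2z$ has $H_+^{-1}$-norm $\lambda$. Consequently $|e_+^Tb|\le\zeta\gamma_+\lambda+\zeta\nu\lambda^2$, which proves (2.9).

Under Rule E, $m=0$ and $e_+^Tz=0$, so $p=\pi$ at every iteration. By (2.6),

$$e_+^Tb=\beta\,e_+^TH_+g_+/\nu=(1-p_+)\nu\lambda^2/\beta .$$

Also $\|e\|_G^2=\|e\|_H^2-(1-p)^2\gamma^2\le q^2\nu^2\chi^2$. This proves (2.10). □

## 3. Limits on the possible results

**3.1. Introduction.** Our first two examples use $f(x)=\frac12\|x\|^2$, $x_0\ne0$, $\beta=1$ and

$$g_k=x_k/\pi_k,\qquad \pi_k=1+(-1)^k\zeta .$$

These gradients satisfy (1.1) in every norm.

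**Example 3.1: the factor in Case I can be of order $\zeta$.** Let $n=1$, $H_0=1$ and $0<\zeta\le\eta/50$, and take unit steps. The ratios $t_k=x_{k+1}/x_k$ satisfy

$$t_0=\frac{\zeta}{1+\zeta},\qquad t_k=\frac{\pi_k-\pi_{k-1}}{\pi_k-t_{k-1}\pi_{k-1}} .$$

By induction, $\zeta\le|t_k|\le3\zeta$ for $k\ge1$. Hence $\rho_k(1)=\pi_k(1+t_k)/2\in[1/4,3/4]$. Condition (1.3) holds because $|g_{k+1}|\le|g_k|/2$. This is therefore a run of Case I with $\mathcal R\ge\zeta$.

**Example 3.2: Rule E can fail for $\zeta>1/\sqrt5$.** Let $n=2$ and use Rule E. Let $\vartheta_k$ be the angle between $s_k$ and $-x_k$, and choose $H_0$ so that $\vartheta_0\neq0$. We have $x_{k+1}\perp s_k$ and

$$\pi_ky_k=(\pi_k/\pi_{k+1}-1)x_{k+1}+s_k,\qquad s_{k+1}^Ty_k=-\alpha_{k+1}g_{k+1}^Ts_k=0 .$$

Hence $\tan\vartheta_{k+1}=|\pi_k/\pi_{k+1}-1|\tan\vartheta_k$. Two iterations multiply the tangent by $4\zeta^2/(1-\zeta^2)>1$. It follows that $\|x_k\|=\|x_0\|\prod_{j<k}\sin\vartheta_j$ has a positive limit.

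**3.2. Degeneration of the scaling.** The third example is constructed in Section 6.2.

PROPOSITION 3.3. *Let $n=3$, $\beta=1$ and $0<\zeta<1$. There are a function $f\in C^2$, with $\nabla^2f$ uniformly as close to $I$ as desired, and a run under Rule E with $e_k^TH_kg_k=0$ for all $k$, such that $\|H_k\|\ge1$ and $\|H_k^{-1}\|$ grows geometrically. If $\zeta>1/\sqrt2$, the run can be chosen to obey Rule G as well and to converge to a nonstationary point.*

The BFGS update satisfies $\operatorname{tr}H_+^{-1}\le\operatorname{tr}H^{-1}+\|y\|^2/y^Ts$. The ratio $\|y\|^2/y^Ts$ is therefore unbounded along these runs, and the hypothesis underlying [1], [10] and [11] fails.

## 4. Global convergence

**4.1. Introduction.** Throughout this section one of Cases I–III holds. By (2.4), the numbers $\mu_k/\beta$ measure progress in a way that needs no lower bound on $H_k$. We will bound their average by summing (2.8), whose left side is $\operatorname{tr}A(G-G_+)$. For a quadratic function this telescopes. In general $A$ varies while $G$ may be unbounded, and an additional argument is needed.

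**4.2. Preliminary bounds.**

LEMMA 4.1. *We have $s_k\to0$ and $A_{k+1}-A_k\to0$. In Case I, with $\delta=\zeta/\eta\le1/50$, all sufficiently large $k$ satisfy*

$$\eta\le\theta\le2,\qquad |p-1|\le\tfrac54\delta,\qquad |m|\le5|\chi-1|.\tag{4.1}$$

*Proof.* Under Rule E, $\frac\sigma2\|s\|^2\le f(x)-f(x_+)$. Under Rule G, strong convexity and $f(x_+)\le f(x)$ give

$$\tfrac\sigma2\|s\|^2\le-\nabla f(x)^Ts\le-2g^Ts\le\tfrac2\eta\big(f(x)-f(x_+)\big).$$

Thus $s_k\to0$. Uniform continuity of $\nabla^2f$ on compact sets gives $A_{k+1}-A_k\to0$.

In Case I, Taylor's theorem gives $\rho(\alpha)=\pi-\frac12(1+o(1))\theta p$. In particular $\theta p$ is bounded. By (2.7),

$$\theta\,(1+e_+^Tz/\nu)=1+\pi-2\rho(\alpha)+o(1).$$

Up to $o(1)$, the right side lies in $[2\eta-\zeta,\,2-2\eta+\zeta]$. Since $|e_+^Tz/\nu|\le\zeta\le\eta/50$, the first bound in (4.1) follows. The second follows from (2.7) and $\zeta\le\delta/4$.

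The third bound is clear if $|\chi-1|>1/5$, because $|m|\le1$. At the remaining iterations $\alpha=\theta/\chi^2\ge\eta/2$, so the unit steps $s/\alpha$ tend to zero and

$$\rho(1)=\pi-\tfrac12p\chi^2+o(1).$$

Here $|\pi-1|\le0.005$ and $0.624\le p\chi^2\le1.476$, so eventually $\rho(1)\in[1/4,3/4]$. Rule G then takes $\alpha=1$, and $|m|=|1-\chi^2|\le5|\chi-1|$. □

In all three cases, therefore, $\theta$ is bounded away from zero, and for large $k$

$$|m|\le1,\qquad \tfrac56\le p\le\tfrac76,\qquad |z_+|^2=(1+o(1))\,p_+ .\tag{4.2}$$

LEMMA 4.2. *We have $\sum_{k\le N}(\lambda_k^2+\chi_k^2)=O(N)$, and*

$$\liminf_{N\to\infty}\frac1N\sum_{k<N}\chi_k\ge1,\qquad \mathcal R\le\frac1\beta\limsup_{N\to\infty}\frac1N\sum_{k<N}\mu_k.\tag{4.3}$$

*Proof.* The vectors $\theta_kz_k$ are bounded. Taking traces in (2.3) gives

$$\operatorname{tr}G_N+\sum_{k<N}\|c_k\|^2=O(N).\tag{4.4}$$

By (2.7) and the definition of $c$,

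$$\lambda^2/\beta=\xi-\mu z^TAc+m\theta p .$$

Let $k$ be large. In Cases I and II, (2.9) and (2.10) respectively give $|\xi|\le\frac16\lambda(\chi+\lambda+1)$. If $\lambda\ge1$, then $\mu\le2\lambda$, and division by $\lambda$ yields

$$\lambda\le\chi/5+C(1+|c|).$$

This is trivially true if $\lambda<1$. In Case III we have $p=1$, $m=0$ and $|\xi|\le\zeta\lambda\chi$. Hence $\lambda\le\beta\zeta\chi+|c|$, where $\beta\zeta<\beta(1-\beta/2)\le1/2$.

By (2.2) and (4.2), $\sqrt{p_+}\,\chi_+\le(1+o(1))\big(|c|+\sqrt p\,(\lambda+1)\big)$. In every case, then, for large $k$,

$$\chi_+\le\chi/2+C(1+|c|).$$

Minkowski's inequality and (4.4) give $\sum_{k\le N}\chi_k^2=O(N)$. The same bound for $\lambda_k$ follows.

Consequently $\|H_N\|\le\|G_N\|+\chi_N^2\|z_N\|^2=O(N)$. By (2.4),

$$\prod_{k<N}\chi_k^2=\frac{\det H_0}{\det H_N}\ge\frac1{CN^{n}}.$$

Moreover $\|\nabla f(x_N)\|_{H_N}\le2\gamma_N$ and $\|H_N^{-1}\|\le\|H_N\|^{n-1}/\det H_N$. Using (2.4) again,

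$$\sigma^2\|x_N-x^*\|^2\le\|\nabla f(x_N)\|^2\le\frac{4\gamma_N^2\|H_N\|^{n-1}}{\det H_N}\le CN^{n-1}\prod_{k<N}\frac{\mu_k^2}{\beta^2}.$$

The inequality of the arithmetic and geometric means now gives (4.3). □

**4.3. An averaged inequality.** The constant in the $O(N)$ bound of Lemma 4.2 depends on $f$. The next lemma, proved in Section 6.1, allows us to remove this dependence. For $K>0$, let $S_K$ be the set of indices $k$ for which $\lambda_k,\chi_k,\lambda_{k+1},\chi_{k+1}$ are all less than $K$.

LEMMA 4.3. *For every $K$,*

$$\limsup_{N\to\infty}\frac1N\Big(\sum_{k<N,\ k\in S_K}\|c_k\|_{A_k}^2-\sum_{k<N}\theta_k^2p_k\Big)\le0 .$$

It is convenient to express long-run averages as expectations. Discard finitely many iterations so that the bounds of Section 4.2 hold for all $k$, and put

$$Y_k=(\lambda_k,\chi_k,\theta_k,p_k,\xi_k,\lambda_{k+1},\chi_{k+1},p_{k+1}).$$

We have $|\xi|\le C(1+\lambda^2+\chi^2)$, so Lemma 4.2 shows that the empirical distributions of $Y_0,\dots,Y_{N-1}$ are tight. Choose a sequence of values of $N$ along which the upper limit in (4.3) is attained and these distributions converge weakly.

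Let $\mathbb E$ denote expectation under the limit, and use the same letters for its coordinates. Every closed condition satisfied by all the $Y_k$ holds almost surely. This applies to the bound on $|p-1|$ in (2.7) and, in the relevant cases, to (2.9), (2.10) and (4.1).

PROPOSITION 4.4. *We have $\mathbb E(\lambda^2+\chi^2)<\infty$, $\ \mathbb E\chi\ge1$, $\ \mathcal R\le\mathbb E\mu/\beta$, and*

$$\mathbb E\big[p(\chi^2-1)+(2/\beta-p)\lambda^2-2\xi\big]\le0.\tag{4.5}$$

*Proof.* The empirical second moments of $\lambda$, $\chi$ and $\mu$ are bounded. Hence the limiting second moments are finite and the first moments converge. With (4.3), this gives the first three assertions.

A shift of the index does not change the limit, so $(\chi_+,p_+)$ has the same law as $(\chi,p)$. In particular,

$$F=p_+\chi_+^2-p+(2/\beta-p)\lambda^2-2\xi+\theta^2p$$

is integrable. By (2.8) and (4.2), $F(Y_k)=\|c_k\|_{A_k}^2+o(1)$ for $k\in S_K$.

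Let $\psi_K$ be a continuous function of $\max(\lambda,\chi,\lambda_+,\chi_+)$ with values in $[0,1]$, equal to $1$ on $[0,K/2]$ and to $0$ on $[K,\infty)$. Then $\psi_KF$ is bounded and continuous on the closure of $\{Y_k\}$, and Lemma 4.3 gives $\mathbb E[\psi_KF]\le\mathbb E[\theta^2p]$. Let $K\to\infty$ by dominated convergence. Since $\mathbb E[p_+\chi_+^2]=\mathbb E[p\chi^2]$, we obtain (4.5). □

**4.4. The convergence theorems.** Inequality (4.5) contains no constant that depends on $f$, $n$ or $H_0$.

THEOREM 4.5. *Let $f$ satisfy the standard assumptions, and let Algorithm (1) use Rule G with $\beta=1$ and $\zeta\le\eta/50$. For every $x_0$, every positive definite $H_0$ and every acceptable choice of gradients, the algorithm either stops at $x^*$ or converges to $x^*$ with $\mathcal R\le50\zeta$.*

*Proof.* Put $d=\chi-1$, $w=(d^2+\lambda^2)^{1/2}$ and $V=(\mathbb Ew^2)^{1/2}$. We have

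$$p(\chi^2-1)=pd^2+2d+2(p-1)d,\qquad \mathbb Ed\ge0 .$$

Thus (4.5) and (4.1) imply

$$(1-\tfrac54\delta)V^2\le2\,\mathbb E\big[|p-1|\,|d|+|\xi|\big].$$

From (4.1) we also get

$$\frac1\theta=1+\frac m\theta\le1+\frac{5|d|}\eta,\qquad \frac\chi\theta\le1+\frac{6|d|}{\eta},\qquad \mu\le5w .$$

Inserting these bounds in (2.7) and (2.9) gives

$$|p-1|\,|d|\le2\zeta|d|+5\delta d^2,\qquad |\xi|\le\zeta\lambda+6\delta\lambda|d|+5\delta\lambda w+\delta\lambda^2 .$$

The two right sides add up to at most $\sqrt5\,\zeta w+13\delta w^2$. Therefore

$$(1-27.25\,\delta)V^2\le2\sqrt5\,\zeta V .$$

Since $\delta\le1/50$, we have $V\le10\zeta$. Hence $\mathcal R\le\mathbb E\mu\le5V\le50\zeta<1$. □

THEOREM 4.6. *Let $f$ satisfy the standard assumptions, and let Algorithm (1) use Rule E. Every infinite run, from any $x_0$ and any positive definite $H_0$, has the following properties.*

*(i) If $\beta=1$ and $\zeta\le1/6$, then $x_k\to x^*$ and $\mathcal R\le5\zeta$.*

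*(ii) If $e_k^TH_kg_k=0$ for all $k$ and $\zeta<1-\beta/2$, then $x_k\to x^*$ and $\mathcal R\le2\zeta/(2-\beta)$.*

*Proof.* Put $L=(\mathbb E\lambda^2)^{1/2}$. Since $\mu=\lambda$, we have $\mathcal R\le L/\beta$.

(i) By (4.5), (2.10) and $\mathbb E\chi\ge1$,

$$\mathbb E\big[p\chi^2-2(1+q\lambda)\chi+2-p+(2p_+-p)\lambda^2\big]\le0 .$$

Minimizing the integrand over $\chi$ gives

$$\mathbb E\Big[\Big(2p_+-p-\frac{q^2}p\Big)\lambda^2-\frac{2q}p\lambda-\frac{(1-p)^2}p\Big]\le0 .$$

The point $(p,q)$ lies on the circle of radius $\zeta$ about $(1,0)$. Hence

$$p+\frac{q^2}p=2-\frac{1-\zeta^2}p\le1+\zeta,\qquad \frac qp\le\frac{\zeta}{\sqrt{1-\zeta^2}}\le1.1\,\zeta,\qquad \frac{(1-p)^2}p\le1.2\,\zeta^2 .$$

The coefficient of $\lambda^2$ is thus at least $1-3\zeta\ge1/2$. We conclude that $\frac12L^2\le2.2\,\zeta L+1.2\,\zeta^2$, and so $L\le5\zeta<1$.

(ii) Here $p=p_+=1$ and $|\xi|\le\zeta\lambda\chi$. Put $X=(\mathbb E\chi^2)^{1/2}\ge1$ and $\kappa=(2-\beta)/\beta$. By (4.5) and the Cauchy–Schwarz inequality,

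$$(X-\zeta L)^2+(\kappa-\zeta^2)L^2\le1 .$$

Since $\kappa>2\zeta\ge2\zeta^2$, this implies $\zeta L\le1$. The inequality therefore remains true when $X$ is replaced by $1$, which gives $\kappa L^2\le2\zeta L$. Hence $\mathcal R\le2\zeta/(2-\beta)<1$. □

COROLLARY 4.7. *Let $f$ satisfy the standard assumptions and let $\beta=1$. Suppose that an infinite run under either rule uses tolerances $\zeta_k\to0$ in (1.1) and (1.3). Then $x_k\to x^*$ R-superlinearly, however slowly the tolerances decrease.*

*Proof.* For each small $\zeta>0$, some tail of the run satisfies the hypotheses of Theorem 4.5 or of Theorem 4.6(i). Hence $\mathcal R=0$. □

## 5. Conclusion

**5.1. Summary of results.** On strongly convex $C^2$ functions, and under the rules of Algorithm (1), Carter's test remains effective when the BFGS formula generates its norm. Below an explicit threshold, a fixed relative error $\zeta$ gives global convergence with an asymptotic factor $O(\zeta)$, even though the matrices may degenerate. Example 3.1 shows that this order cannot be improved under Rule G.

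For the unmodified update with exact line searches, the supremum of the error levels that guarantee convergence in all dimensions lies in $[1/6,\,1/\sqrt5]$. For orthogonal errors it lies in $[1/2,\,1/\sqrt2]$. In the orthogonal case, damping the new gradient by a factor $\beta<2(1-\zeta)$ gives convergence at any level $\zeta<1$.

**5.2. Final remarks.** We have not determined the exact thresholds, and the constant $50$ has not been optimized. The rates are asymptotic: the number of iterations needed to reach them may depend on $f$, $n$, $x_0$ and $H_0$. Strong convexity is used to bound the vectors $z_k$, so the merely convex case covered by [7] for exact gradients remains open. We also do not know whether steps with $\alpha_k>1$ can be excluded, as they would be in a conventional trust region implementation.

## 6. Appendix

**6.1. Proof of Lemma 4.3.** All indices are taken large enough for (4.2) to hold. Constants $C_K$ may depend on $K$ and on the run, but not on $k$ or on the parameter $M$ introduced below.

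*(a) A test vector.* Suppose that $\lambda,\chi<K$. We bound the $G$-seminorm of each term in (2.11). First,

$$\|g\|_G=0,\qquad \|g_+\|_G=\nu\lambda/\beta,\qquad \|e\|_G\le\nu\chi/\theta .$$

By (2.3), $G\preceq H_++cc^T$. By (2.2), (1.1) and (1.3), $|e_+^Tc|\le\gamma_++\mu\nu$. Therefore

$$\|e_+\|_G\le2\gamma_++\mu\nu\le C_K\nu .$$

It follows that $\|Az\|_G\le C_K$. Another use of (2.3) gives $\|Az\|_{G_+}^2\le\|Az\|_G^2+\theta^2p^2\le C_K$.

Now let $k\in S_K$. The same argument at iteration $k+1$ gives $\|A_+z_+\|_{G_+}\le C_K$. Put $h=\chi_+A_+z_+-\mu Az$. Using (2.2) and Lemma 4.1, we have for $k\in S_K$

$$\|h\|_{G_+}\le C_K,\qquad h-Ac=\chi_+(A_+-A)z_+=o(1),\qquad |c|\le C_K.\tag{6.1}$$

*(b) A truncated trace.* Fix $M\ge1$ and define

$$\Phi_k=M\log\det(I+A_kG_k/M)\ge0 .$$

This resembles $\operatorname{tr}A_kG_k$ on eigenvalues much smaller than $M$, but it is insensitive to small changes in $A_k$. Indeed, $A_+\preceq(1+\varepsilon_k)A$ for some nonnegative $\varepsilon_k\to0$. Writing $\det(I+AG_+/M)=\det(I+G_+^{1/2}AG_+^{1/2}/M)$, we see that

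$$\Phi_+\le M\log\det(I+AG_+/M)+Mn\varepsilon_k .$$

Let $P=MA^{-1}$ and $t=c^T(P+G_+)^{-1}c$, so that $0\le t\le|c|^2/M$. By (2.3),

$$P+G_++cc^T=P+G+\theta^2zz^T .$$

Taking determinants and using $z^T(P+G)^{-1}z\le p/M$, we obtain for every $k$

$$\Phi_+-\Phi\le\theta^2p-M\log(1+t)+Mn\varepsilon_k.\tag{6.2}$$

For any vector $u$ we have $t\ge2u^Tc-u^T(P+G_+)u$. For $k\in S_K$, the choice $u=h/M$ and (6.1) give

$$Mt\ge|c|^2-\|h-Ac\|_{A^{-1}}^2-\|h\|_{G_+}^2/M\ge|c|^2-o(1)-C_K/M .$$

Since $\log(1+t)\ge t-t^2/2$ and $t\le C_K/M$, a bound of the same form holds for $M\log(1+t)$. For $k\notin S_K$ we use only $\log(1+t)\ge0$.

Sum (6.2) over $k<N$, use $\Phi_N\ge0$, and divide by $N$. The upper limit in the lemma is then at most $C_K/M$. Letting $M\to\infty$ completes the proof. □

**6.2. Proof of Proposition 3.3.** Choose $\lambda\in(0,2\zeta^2)$. If $\zeta>1/\sqrt2$, take $\lambda>1$ and $\tau=1$. Otherwise take $\tau=0$. Write $\lambda=\cot\phi$ with $0<\phi<\pi/2$, and put $\chi=1/\sin\phi$ and $\nu_k=\cos^k\phi$. Identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$, and call the first component *planar*. Let $\epsilon>0$ be small. In this proof, constants in $O(\cdot)$ depend only on $\phi$.

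*(a) The matrices and gradients.* Define

$$z_k=\big(e^{ik\phi},\ \epsilon(-\sin\phi)^k\big),\qquad c_k=\chi z_{k+1}-\lambda z_k=\big(ie^{ik\phi},\ -(1+\lambda)\epsilon(-\sin\phi)^k\big).$$

Let $r=\cos\phi-\sin\phi$ and $r'=(1-r^2)^{1/2}=(\sin2\phi)^{1/2}$. Substitution in each component verifies that

$$c_{k+1}-rz_k=rc_k-z_{k-1}.$$

The vectors $u_k=(c_k-rz_{k-1})/r'$ therefore satisfy

$$c_k=rz_{k-1}+r'u_k,\qquad u_{k+1}=-r'z_{k-1}+ru_k .$$

This is a rotation of the pair $(z_{k-1},u_k)$, so we may define

$$G_k=z_{k-1}z_{k-1}^T+u_ku_k^T=c_kc_k^T+u_{k+1}u_{k+1}^T,\qquad H_k=G_k+\chi^2z_kz_k^T .$$

The numbers $e^{i\phi}$, $e^{-i\phi}$ and $-\sin\phi$ are distinct. Hence $z_{k-1},z_k,z_{k+1}$ are linearly independent, and so are $z_{k-1},z_k,u_k$. Thus $H_k$ is positive definite, and we can define $g_k$ by

$$g_k^Tz_k=\nu_k,\qquad g_k^Tz_{k-1}=g_k^Tu_k=0 .$$

Let $x_k=\sum_{j\ge k}\nu_jz_j$, so that $x_k\to0$. Then

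$$s_k=-\nu_kz_k=-\chi^{-2}H_kg_k,\qquad g_{k+1}^Ts_k=0,\qquad y_k^Ts_k=\nu_k^2 .$$

Since $g_{k+1}^Tc_k=\chi\nu_{k+1}=\lambda\nu_k$, the quantities of Section 2 are $b_k=\lambda c_k$ and $\lambda_k=\lambda$. By (2.5), the BFGS update of $H_k$ is

$$u_{k+1}u_{k+1}^T+z_kz_k^T+(c_k+\lambda z_k)(c_k+\lambda z_k)^T=H_{k+1}.$$

Clearly $\|H_k\|\ge1$. The last diagonal entry of $H_k$ is $O(\sin^{2k}\phi)$, so $\|H_k^{-1}\|$ grows geometrically.

*(b) The function.* Summing the geometric series shows that the planar part of $x_k$ is $w_k=(\nu_ke^{ik\phi}(1+i\lambda),0)$. It satisfies

$$w_k^Tz_k=\nu_k,\qquad w_k^Tz_{k-1}=0,\qquad w_k^Tu_k=\lambda\nu_k/r' .$$

Let $f_0(x)=\frac12\|x\|^2+\tau x^{(3)}$, where $x^{(3)}$ is the last coordinate. The vector $\nabla f_0(x_k)-w_k$ has zero planar part and last coordinate $\tau+O(\epsilon\nu_k\sin^k\phi)$. Its inner products with $z_{k-1}$, $z_k$ and $u_k$ are therefore $O(\epsilon\omega_k\nu_k)$, where

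$$\omega_k=\tau\lambda^{-k}+\sin^{2k}\phi,\qquad \sum_k\omega_k<\infty .$$

The planar parts of $z_{k-1}$ and $z_k$ are unit vectors at the fixed angle $\phi$. Hence there is a planar vector $h_k=O(\epsilon\omega_k\nu_k)$ for which $g_k-\nabla f_0(x_k)-h_k$ is orthogonal to both $z_{k-1}$ and $z_k$. Put

$$f(x)=f_0(x)+\sum_{k\ge0}\varphi\Big(\frac{x-x_k}{\nu_k}\Big)h_k^T(x-x_k),$$

where $\varphi$ is smooth and equals $1$ near the origin. Since $\|w_k\|=\chi\nu_k$ decreases geometrically, the support of $\varphi$ can be chosen, depending only on $\phi$, so that the terms have disjoint supports that avoid $0$.

The $k$th term has $C^2$ norm $O(\epsilon\omega_k)$. Thus $f\in C^2$ and

$$\nabla^2f=I+O(\epsilon),\qquad \nabla f(x_k)=\nabla f_0(x_k)+h_k,\qquad \nabla f(0)=(0,\tau).$$

*(c) The tests.* By construction $e_k$ is orthogonal to $z_{k-1}$ and $z_k$. The line searches are therefore exact, and $e_k^TH_kg_k=0$. Moreover,

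$$\frac{\|e_k\|_{H_k}}{\|g_k\|_{H_k}}=\frac{|e_k^Tu_k|}{\chi\nu_k}=\frac{\lambda}{\chi r'}+O(\epsilon)=\sqrt{\lambda/2}+O(\epsilon),$$

which is less than $\zeta$ for small $\epsilon$.

If $\tau=1$, the limit $0$ is not stationary. In that case $\chi^2=1+\lambda^2>2$, so for small $\epsilon$

$$\rho_k(1)=1-\tfrac12\chi^2+O(\epsilon)<\eta,\qquad \rho_k(\alpha_k)=\tfrac12+O(\epsilon).$$

The run therefore obeys Rule G as well. □
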